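# Local Minima of Kernel Estimators with Manifold-valued Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators with output in a Riemannian manifold $N$ minimize a weighted sum of losses $\Gamma(d(q,Y_i))$, usually by gradient descent. We ask for which pairs $(N,\Gamma)$ this is safe for all data, and answer the question for all closed manifolds and a broad class of monotone losses. Every local minimum is global if and only if $N$ is a compact rank-one symmetric space and $\Gamma(t)$ is a multiple of $1-\cos(\pi t/\operatorname{diam}N)$. The number of local minimum values is bounded if and only if $N$ is such a space and $\Gamma$ is a polynomial in this cosine. For degree $p$ the worst case is of order $p^{\dim N}$. In particular, the mean, the median and the Huber estimator have arbitrarily many local minima on every closed manifold. The main step is a local construction at the cut locus which assumes nothing about its structure. The identification of $N$ uses the recent metric Blaschke theorem.

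## 1 Introduction

For regression between manifolds $M$ and $N$, Hein [1] studies the estimators
$$\phi_l(x)=\arg\min_{q\in N}F(q),\qquad F(q)=\sum_{i=1}^l w_i\,\Gamma\big(d(q,Y_i)\big),\tag{1}$$
where $d$ is the distance of $N$ and $w_i=k_h(d_M(x,X_i))$ are kernel weights. The loss $\Gamma$ is a free parameter, chosen to suit the outliers in the data. Consistency is proved for the global minimizer, whereas the implementation runs gradient descent from a random point. It is natural to ask whether the freedom in $\Gamma$ can close this gap. *On which manifolds is there a loss for which (1) never has a non-global local minimum, or at least never has many?*

Earlier results on local minima concern concentrated data or particular spaces. Uniqueness of the minimizer and convergence of gradient descent are known for data in a small ball, see [2, 3, 4, 5]. Multiple local minima of the squared loss are known on the circle [6] and on $SO(3)$ [7]. The chordal loss leads to the explicitly computable extrinsic mean [7, 8]. For general closed manifolds, Casado et al. [9] construct measures with several global minimizers. Huckemann and Lytchak [10] show that such measures are dense for $\Gamma(t)=t^\gamma$, $\gamma>1$. Non-uniqueness does not decide our question: the chordal loss on the sphere can have many global minimizers, but it has no other local ones.

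In this paper we let both the manifold and the loss vary. We first show that a single pair of points joined by two shortest geodesics generates arbitrarily many local minima, unless $\Gamma'$ vanishes at their distance. The proof borrows the top-sets of Kuiper's theory of tight embeddings [11]. It follows that the number of local minima can only be bounded if the injectivity radius equals the diameter. By the metric Blaschke theorem [12], $N$ is then a rank-one symmetric space. On these spaces we determine the order of the number of local minima for every loss, using the barrier method of Nazarov and Sodin [13] for the lower bound.

## 2 Loss functions and local minima for manifold-valued output

Throughout, $N$ is a smooth, connected, complete Riemannian manifold without boundary. It has dimension $n\ge1$ and diameter $D$. We write $\operatorname{inj}(a)$ for the injectivity radius at $a$, and $\operatorname{inj}(N)$ for its infimum.

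**Definition 1** *A loss is a continuous nondecreasing function $\Gamma:\mathbb R_+\to\mathbb R_+$ with $\Gamma(0)=0$ which is piecewise continuously differentiable on $(0,\infty)$. It is admissible for a closed manifold $N$ if*

- *(L1) $\Gamma(t)>0$ for some $t<\operatorname{inj}(N)$,*
- *(L2) $\Gamma(t)<\Gamma(D)$ for all $t<D$.*

By $\Gamma'(D)$ we always mean the left derivative. The following losses are admissible:

- every strictly increasing loss, such as $t^\gamma$ for $\gamma>0$ and the Huber, Cauchy and Welsch losses,
- the $\varepsilon$-insensitive loss with $\varepsilon<\operatorname{inj}(N)$,
- every convex loss satisfying (L1), and so every $(\alpha,s)$-bounded loss of [1] satisfying (L1).

Minimizers can form continua, so we count their values.

**Definition 2** *Let $\nu(F)$ be the number of different values which $F$ takes at its local minimizers. Let $\nu(N,\Gamma)$ be the supremum of $\nu(F)$ over all $F$ in (1), with arbitrary $l$, $Y_i\in N$ and $w_i>0$.*

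Thus $\nu(N,\Gamma)=1$ says that, for all data, every local minimum is global.

For lower bounds we need a notion which is stable under perturbation. A *valley* of a continuous function $f$ is a nonempty open set $V$ with compact closure such that $\inf_Vf<\min_{\partial V}f$, where $\min\emptyset=\infty$. Its *level* $\inf_V f$ is attained at a local minimizer in $V$. We denote by $v(f)$ the number of different levels of valleys of $f$. For a finite positive measure $\mu$ with compact support we put
$$F_\mu(q)=\int_N\Gamma\big(d(q,y)\big)\,d\mu(y).$$

**Lemma 1** *If $f_j\to f$ locally uniformly, then finitely many valleys of $f$ with different levels are valleys of $f_j$ with different levels for all large $j$. Moreover, $\nu(N,\Gamma)\ge v(F_\mu)$ for every $\mu$.*

**Proof:** The first claim consists of finitely many strict inequalities between minima over compact sets. For the second, normalize $\mu$ and approximate it weakly by empirical measures on its support. By equicontinuity the corresponding functions converge to $F_\mu$ locally uniformly. $\square$

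All our lower bounds come from Lemma 1. They therefore hold with equal weights, and they survive small perturbations of the data.

## 3 The role of the cut locus in the optimization

In [1] the cut locus is set aside because it is a null set. For the squared loss, minimizers indeed avoid the cut loci of the data [14, 15]. We will see that the cut loci nevertheless form ridges between minimizers.

For $a\ne y$ at distance $r$ let
$$Z(a,y)=\big\{(\dot\gamma(0),-\dot\gamma(r))\big\}\subset T_aN\times T_yN,$$
where $\gamma$ runs over the unit-speed shortest geodesics from $a$ to $y$. This set is compact, and each component of one of its points determines the other. The support function of a compact set $Z$ of pairs is
$$\sigma_Z(x,\eta)=\max_{(u,u')\in Z}\big(\langle u,x\rangle+\langle u',\eta\rangle\big).$$

We need three propositions. Longer proofs are given in Section 7. The first proposition collects standard facts, see [16, 17].

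**Proposition 1** *(i) As $\varepsilon\downarrow0$, locally uniformly in $(x,\eta)$,*
$$d(\exp_a\varepsilon x,\exp_y\varepsilon\eta)=r-\varepsilon\,\sigma_{Z(a,y)}(x,\eta)+o(\varepsilon).$$
*(ii) The points joined to $a$ by at least two shortest geodesics are dense in the cut locus of $a$. If $N$ is closed, the distance to the cut point is a continuous function on the unit tangent bundle.*

The second proposition shows that any loss, even a nonsmooth one, can produce a quadratic well.

**Proposition 2** *Let $\Gamma(t_0)>0$ for some $t_0<\operatorname{inj}(a)$. Then there are a compactly supported positive measure $\rho$ and a positive definite quadratic form $Q$ on $T_aN$ such that*
$$F_\rho(\exp_ax)=F_\rho(a)+Q(x)+o(|x|^2).$$

The third is the core of the argument. It has to cover arbitrary compact sets $Z$, since the set of shortest geodesics can be very irregular.

**Proposition 3** *Let $E,E'$ be Euclidean spaces and $Q$ a positive definite quadratic form on $E$. Let $Z\subset E\times E'$ be a compact set of pairs of unit vectors with at least two points, on which both projections are injective. Let $\mathcal G(Z)$ consist of the functions*
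$$g(x)=Q(x)+\ell(x)-\sum_{j=1}^Jc_j\,\sigma_Z(x,\eta_j),\qquad \ell\text{ affine},\ c_j\ge0,\ \eta_j\in E'.\tag{2}$$
*Then $v$ is unbounded on $\mathcal G(Z)$.*

**Theorem 1** *Let $a,y\in N$ be joined by at least two shortest geodesics. Suppose that $\Gamma$ has a positive derivative at $r=d(a,y)$, and that $\Gamma(t_0)>0$ for some $t_0<\operatorname{inj}(a)$. Then $\nu(N,\Gamma)=\infty$.*

**Proof:** Take $\rho$ and $Q$ from Proposition 2, and let $Z=Z(a,y)$. Given $K$, choose $g$ as in (2) with $v(g)\ge K$. We may assume $\ell(x)=b\langle e,x\rangle$ with $b\ge0$ and $|e|=1$.

Choose $t_1\in(0,t_0)$ with $\Gamma'(t_1)>0$ and put $y_0=\exp_a(-t_1e)$. Then $\Gamma(d(\cdot,y_0))$ has gradient $\Gamma'(t_1)e$ at $a$. Define
$$\mu_\varepsilon=\rho+\frac{\varepsilon b}{\Gamma'(t_1)}\,\delta_{y_0}+\frac{\varepsilon}{\Gamma'(r)}\sum_jc_j\,\delta_{\exp_y(\varepsilon\eta_j)}.$$
By Propositions 1(i) and 2 there are constants $C_\varepsilon$ such that, locally uniformly in $x$,
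$$\varepsilon^{-2}\big(F_{\mu_\varepsilon}(\exp_a\varepsilon x)-C_\varepsilon\big)\longrightarrow g(x).$$
For small $\varepsilon$, the map $x\mapsto\exp_a\varepsilon x$ is an open embedding of any given ball. Lemma 1 therefore gives $\nu(N,\Gamma)\ge v(F_{\mu_\varepsilon})\ge K$. $\square$

Note that $\mu_\varepsilon$ differs from the fixed measure $\rho$ by an arbitrarily small fraction of outliers. The resulting minima lie close together, and we claim no uniform lower bound on their gaps.

**Corollary 1** *Let $N$ be closed and $\Gamma$ admissible. If $\nu(N,\Gamma)<\infty$, then $\operatorname{inj}(N)=D$ and $\Gamma'(D)=0$. In particular, $\nu(N,\Gamma)=\infty$ for every convex admissible loss on every closed manifold.*

**Proof:** Suppose $\operatorname{inj}(N)<D$. Then $n\ge2$, so the unit tangent bundle is connected, and the distances to cut points fill the interval $[\operatorname{inj}(N),D]$. By (L2), $\Gamma'>0$ on an open subinterval. By Proposition 1(ii), some pair with two shortest geodesics has its distance in this subinterval. Theorem 1 gives $\nu(N,\Gamma)=\infty$.

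If $\operatorname{inj}(N)=D$, pairs with two shortest geodesics still exist, and they have distance $D$. So Theorem 1 applies unless $\Gamma'(D)=0$. A convex admissible loss has $\Gamma'(D)>0$. $\square$

## 4 Classification of output manifolds and losses

The *compact rank-one symmetric spaces* are the round spheres, including the circle, the standard real, complex and quaternionic projective spaces, and the Cayley plane, each at any scale. We use the following result from the preprint [12].

**Proposition 4 (Metric Blaschke theorem)** *A connected closed smooth Riemannian manifold of positive dimension whose injectivity radius equals its diameter is isometric to a compact rank-one symmetric space.*

This statement is classical if $N$ is homeomorphic to a sphere, is not simply connected, has odd dimension, or is homogeneous, see [18, Chapter 7 and Appendices D, E]. We can now state the main theorem.

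**Theorem 2** *Let $N$ be closed and $\Gamma$ admissible.*

*(a) $\nu(N,\Gamma)<\infty$ if and only if $N$ is a compact rank-one symmetric space and $\Gamma(t)=P(\cos(\pi t/D))$ on $[0,D]$ for a polynomial $P$.*

*(b) In this case, with $p=\deg P$ and constants $c,C>0$ depending only on $N$,*
$$\max\big\{\lfloor p/2\rfloor+1,\ c\,p^n\big\}\ \le\ \nu(N,\Gamma)\ \le\ C\,p^n.$$

*(c) $\nu(N,\Gamma)=1$ if and only if $N$ is a compact rank-one symmetric space and, on $[0,D]$, $\Gamma$ is a positive multiple of the chordal loss $1-\cos(\pi t/D)$.*

Proposition 4 enters only to pass from $\operatorname{inj}(N)=D$ to the symmetry of $N$. Section 3, part (b) and the classical cases listed above do not depend on [12]. The sufficiency in (c) is essentially known [7, 8], and we include a short proof covering all spaces at once.

Condition (L2) can be dropped in (c). If it fails, a single observation at an endpoint of a diameter already gives a plateau of non-global local minima. For such losses on manifolds other than the rank-one symmetric spaces, we do not decide in general whether $\nu$ is finite.

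## 5 Consequences for the kernel estimator

The local minima do not disappear with growing sample size. We work in the setting of the consistency theorem of [1].

**Assumptions (A):**

1. $M$ is a closed $m$-dimensional Riemannian manifold, and the sample is i.i.d.
2. $k_h(t)=h^{-m}k(t/h)$, where $k\ge0$ is bounded, and bounded away from zero near $0$.
3. $h\to0$ and $lh^m/\log l\to\infty$.

A *descent path* is a continuous path in $N$ along which the objective (1) does not increase.

**Theorem 3** *Assume (A). Let $N$ be closed, let $\Gamma$ be admissible, and suppose that the pair is not one of those in Theorem 2(c). Then there are a smooth positive density on $M\times N$, a nonempty open set $U\subset N$ and $\delta>0$ with the following property. For each $x\in M$, almost surely for all large $l$, every point $q$ of every descent path starting in $U$ satisfies*
$$\mathbb E\big[\Gamma(d(q,Y))\mid X=x\big]\ \ge\ \min_{q'\in N}\mathbb E\big[\Gamma(d(q',Y))\mid X=x\big]+\delta.$$

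**Proof:** The proof of Theorem 2 gives a probability measure $\mu$ such that $F_\mu$ has valleys $V_1,V_2$ with levels $b_1<b_2$. By Lemma 1 we may assume that $\mu$ has a smooth positive density. Let $X$ be uniform on $M$, and let $Y\sim\mu$ be independent of $X$. The conditional risk is then $F_\mu$.

Normalize the weights in (1) to have sum one. By the Chernoff bound, $\sum_iw_i^2\le\max_iw_i\le C/(lh^m)$ outside events of summable probability. Hoeffding's inequality conditional on the $X_i$, the Borel–Cantelli lemma and equicontinuity give $\|F-F_\mu\|_\infty\to0$ almost surely.

Put $b_3=\min_{\partial V_2}F_\mu>b_2$ and $U=\{q\in V_2:F_\mu(q)<(b_2+b_3)/2\}$. Once $\|F-F_\mu\|_\infty<(b_3-b_2)/4$, no descent path from $U$ reaches $\partial V_2$. The claim follows with $\delta=b_2-b_1$. $\square$

Thus descent from a uniformly random point is inconsistent with positive probability, even where the global minimizer is consistent.

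## 6 Examples

**Directions, rotations and planar shapes:** The spaces $S^n$, $SO(3)=\mathbb{RP}^3$ and $\mathbb{CP}^k$ are rank-one symmetric. Up to a factor, the chordal loss is the squared Euclidean, Frobenius and full Procrustes distance, respectively. The estimator (1) is then the extrinsic kernel estimator of [19]. By Theorem 2 it is the only member of the family which is free of non-global local minima.

**Losses which discount outliers:** On $S^n$, the loss $1-\cos^{2p}(t/2)$ gives little influence to points at distance much larger than $p^{-1/2}$, and its $\nu$ is of order $p^n$. The similarly shaped loss $1-e^{p(\cos t-1)/2}$ has $\nu=\infty$.

**Other output spaces:** We have $\operatorname{inj}(N)<D$ on flat tori of dimension at least two, on $SO(k)$ for $k\ge4$, on Grassmannians of rank at least two, and on every sphere with a non-round metric. On these spaces every admissible loss has $\nu=\infty$. The usual extrinsic losses on tori and Grassmannians do not contradict this, because they are not functions of $d$.

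## 7 Proofs

**Proof of Proposition 1(i)** We recall the argument, since both endpoints move. Take a geodesic with inward unit tangents $(u,u')$ and displace its ends by $\varepsilon x$ and $\varepsilon\eta$. By the first variation formula, this gives a curve whose length has changed by $-\varepsilon(\langle u,x\rangle+\langle u',\eta\rangle)+O(\varepsilon^2)$, uniformly over compact families.

Applying this to the shortest geodesics from $a$ to $y$ gives the upper bound. For the lower bound, apply it to a shortest geodesic between the displaced points, moving its ends back to $a$ and $y$. As $\varepsilon\to0$, its inward tangents accumulate only in $Z(a,y)$. $\square$

**Proof of Proposition 2** Fix $t_0<R_0<R<\operatorname{inj}(a)$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,t_0]$ and $\chi=0$ on $[R_0,\infty)$. For $\Lambda>0$ put $\beta(t)=e^{-\Lambda t^2/2}\chi(t)$, so that $-\beta'\ge\Lambda t\beta$. Let $\rho$ be the image of $\beta(|x|)\,dx$ under $\exp_a$.

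For $q$ near $a$ we have $\operatorname{supp}\rho\subset B(q,R)$ and $R<\operatorname{inj}(q)$. Using normal coordinates at $q$ with respect to a smooth orthonormal frame,
$$F_\rho(q)=\int_{|x|<R}\Gamma(|x|)\,\psi(q,x)\,dx,$$
where $\psi$ is smooth and independent of $\Gamma$. Hence $F_\rho$ is smooth near $a$, and its derivatives at $a$ depend continuously on $\Gamma\in C[0,R]$.

Assume first that $\Gamma$ is smooth and vanishes near $0$. For $|u|=1$ and $0<t\le R_0$, the function $d(\cdot,\exp_atu)$ has gradient $-u$ at $a$. Since $\operatorname{Hess}(d^2/2)=I+O(t^2)$, its Hessian at $a$ is at least $(I-u\otimes u)/t-CtI$, where $C$ does not depend on $\Lambda$ or $\Gamma$.

Averaging over $u$ gives $\nabla F_\rho(a)=0$. With $\omega=|S^{n-1}|$ and an integration by parts, it also gives
$$
\begin{aligned}
\operatorname{Hess}F_\rho(a)&\succeq\omega\int_0^R\Big(\frac{\Gamma''}{n}+\frac{(n-1)\Gamma'}{nt}-Ct\,\Gamma'\Big)\beta\,t^{n-1}dt\;I\\
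&=\omega\int_0^R\Gamma'\Big(-\frac{\beta'}{n}-Ct\beta\Big)t^{n-1}dt\;I\\
&\succeq\omega\Big(\frac\Lambda n-C\Big)\int_0^R\Gamma'\beta\,t^n\,dt\;I .
\end{aligned}
$$
For a general loss, approximate $\Gamma'$ in $L^1[0,R]$ by smooth nonnegative functions vanishing near $0$. The identity $\nabla F_\rho(a)=0$ and the final bound pass to the limit. The last integral is positive because $\Gamma(t_0)>0$. It remains to choose $\Lambda>nC$. $\square$

**Proof of Proposition 3** We reduce to the case where $Z$ is a round sphere, and then construct the valleys explicitly.

*Step 1: passing to top-sets.* A top-set $Z'$ of $Z$ is the set on which some linear functional $(x_0,\eta_0)$ attains its maximum over $Z$. By compactness and Dini's theorem, as $s\to\infty$,
$$\sigma_Z(sx_0+x,\,s\eta_0+\eta)-s\,\sigma_Z(x_0,\eta_0)\ \downarrow\ \sigma_{Z'}(x,\eta)$$
locally uniformly. Let $g=Q+\ell-\sum_jc_j\sigma_{Z'}(\cdot,\eta_j)$ belong to $\mathcal G(Z')$. The function
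$$g_s(x)=(Q+\ell)(x-sx_0)-\sum_jc_j\big(\sigma_Z(x,s\eta_0+\eta_j)-s\,\sigma_Z(x_0,\eta_0)\big)$$
belongs to $\mathcal G(Z)$, because a translate of $Q$ differs from $Q$ by an affine function. Moreover, $g_s(sx_0+\cdot)\to g$ locally uniformly. By Lemma 1, it suffices to prove the claim for $Z'$.

A top-set $Z'\ne Z$ has smaller affine dimension than $Z$. If it has at least two points, it satisfies the hypotheses again. After finitely many replacements we may therefore assume that every top-set other than $Z$ is a single point.

*Step 2: $Z$ is a round sphere.* Let $\mathcal A$ be the affine hull of $Z$, of dimension $k\ge1$. By the supporting hyperplane theorem, each relative boundary point of $\operatorname{conv}Z$ lies in the convex hull of a top-set other than $Z$. Hence it belongs to $Z$.

On the other hand, $Z$ is contained in the round $(k-1)$-sphere
$$\Sigma=\mathcal A\cap\{|u|^2+|u'|^2=2\}.$$
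Fix a relative interior point of $\operatorname{conv}Z$. Every ray in $\mathcal A$ from this point meets $\Sigma$ exactly once, and it also meets the relative boundary of $\operatorname{conv}Z$. Thus $Z=\Sigma$, and we can write
$$Z=\{(u_0+A\theta,\ u_0'+B\theta):\theta\in\mathbb R^k,\ |\theta|=1\}$$
with $(A,B)$ linear and injective.

If $A\theta=0$ for a unit vector $\theta$, then $\pm\theta$ give two points of $Z$ with the same first component. So $A$ is injective, and likewise $B$. We obtain
$$\sigma_Z(x,\eta)=\langle u_0,x\rangle+\langle u_0',\eta\rangle+|A^{\top}x+B^{\top}\eta|,$$
where both $A^\top$ and $B^\top$ map onto $\mathbb R^k$.

Split $E$ into $\ker A^\top$ and its $Q$-orthogonal complement. This gives coordinates $(\xi,\zeta)$ with $\xi=A^\top x$ and $Q=Q_1(\xi)+Q_2(\zeta)$. After an orthogonal change of coordinates in $\mathbb R^k$,
$$Q_1(\xi)=\sum_i\lambda_i\xi_i^2,\qquad 0<\lambda_1\le\dots\le\lambda_k.$$
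A valley $V$ of a function $g(\xi)$ gives the valley $V\times\{Q_2<1\}$ of $g+Q_2$, with the same level.

Let $\mathcal K$ be the convex cone generated by the affine functions and the functions $-|\xi-z|$, $z\in\mathbb R^k$, closed under locally uniform limits. By Lemma 1, it suffices to show that $v$ is unbounded on $Q_1+\mathcal K$.

*Step 3: the case $k=1$.* Here $\mathcal K$ contains all piecewise linear concave functions, and hence all concave functions. So $Q_1+\mathcal K$ contains $\lambda_1(\cos\xi+\xi/2)$, which has infinitely many valleys with different levels.

*Step 4: the case $k\ge2$.* We first create a circle of minimizers. For the coordinate vectors $e_i$,
$$\lim_{s\to\infty}s\big(2s-|\xi-se_i|-|\xi+se_i|\big)=\xi_i^2-|\xi|^2,$$
so this function lies in $\mathcal K$. Put $\lambda=2\lambda_1/k$ and
$$g_0=Q_1+(\lambda_2-\lambda_1)(\xi_1^2-|\xi|^2)+\frac{\lambda_1}{k}\sum_{i\ge3}(\xi_i^2-|\xi|^2)-2\lambda|\xi|+\lambda.$$
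Then $g_0\in Q_1+\mathcal K$. Collecting terms gives
$$g_0=\lambda(|\xi|-1)^2+\sum_{i\ge3}\Big(\lambda_i-\lambda_2+\frac{\lambda_1}{k}\Big)\xi_i^2 .$$
Thus $g_0\ge0$, and its zero set is the unit circle $S$ in the $(\xi_1,\xi_2)$-plane.

Next we cut this circle into valleys. For $K\ge3$, let $z_1,\dots,z_K\in S$ be the vertices of a regular polygon, and put $\varphi=-\sum_j|\xi-z_j|\in\mathcal K$. Let $I_1,\dots,I_K$ be the open arcs between consecutive vertices.

A chord with angle $\vartheta\in[0,2\pi]$ has length $2\sin(\vartheta/2)$. So on each arc $\varphi$ is a strictly convex function of the angle, and it is symmetric about the midpoint. Hence each $I_j$ is a valley of $\varphi|_S$, with the midpoint as its unique minimizer. Add to $\varphi$ a small multiple of a linear function which separates the midpoints. The arcs remain valleys, and their levels become different.

Let $V_j$ consist of the points at distance less than $1/2$ from $S$ whose nearest point on $S$ lies in $I_j$. For every compact set $T$ meeting $S$,
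$$\lim_{s\downarrow0}\ \min_T\,(g_0/s+\varphi)=\min_{T\cap S}\varphi .$$
Apply this to $\overline{V_j}$, which meets $S$ in $\overline{I_j}$, and to $\partial V_j$, which meets $S$ in the endpoints of $I_j$. For small $s$, the sets $V_j$ are valleys of $g_0+s\varphi\in Q_1+\mathcal K$ with $K$ different levels. $\square$

**Proof of Theorem 2** If $N$ is not a compact rank-one symmetric space, then $\nu(N,\Gamma)=\infty$ by Corollary 1 and Proposition 4. So let $N$ be such a space, scaled to $D=\pi$, and normalize its volume measure to have mass one.

We use the following classical facts [18, 20].

- Every unit-speed geodesic $\gamma$ has period $2\pi$, and $\cos d(\gamma(s),\gamma(t))=\cos(s-t)$.
- The Laplacian has eigenspaces $E_j$, $j\ge0$, with eigenvalues $O(j^2)$. With $m_j=\dim E_j$, an orthonormal basis $(e_{ji})_i$ of $E_j$ satisfies
$$\sum_ie_{ji}(x)e_{ji}(y)=m_jP_j(\cos d(x,y)).\tag{3}$$
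- Here $P_j$ is a Jacobi polynomial of degree $j$, normalized by $P_j(1)=1$. The $P_j$ are orthogonal for the law of $\cos d(x,\cdot)$, whose support is $[-1,1]$.

Expand $\Gamma(t)=\sum_ja_jP_j(\cos t)$ in $L^2$ of this law. Then $\Gamma$ is a polynomial of degree $p$ in $\cos t$ exactly when $a_p$ is the last nonzero coefficient.

We have $a_1<0$. Indeed, up to a positive factor, $a_1$ is the covariance of the nondecreasing nonconstant function $\Gamma(t)$ with the strictly decreasing function $\cos t$.

*Step 1: valleys of eigenfunctions.* We claim that if $j\ge1$, $a_j\ne0$, and some $f\in E_j$ has $K$ disjoint valleys, then $\nu(N,\Gamma)\ge K$.

Suppose that two of these valleys $V,V'$ have the same level. Choose a minimizer $y\in V$, and note that $y\notin\overline{V'}$. Add $s(1-\cos d(\cdot,y))\in E_0+E_1$ with small $s>0$. This keeps the level of $V$ and raises that of $V'$. It preserves all $K$ valleys and all strict inequalities between their levels. Repeating this and dropping the constant term, we obtain $\tilde f\in E_1+E_j$ with $v(\tilde f)\ge K$.

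By (3), the integral operator with kernel $\Gamma(d(x,y))$ acts on $E_i$ as multiplication by $a_i/m_i$. So $\tilde f$ is the image of some $g\in E_1+E_j$. For small $s>0$, the function $1+sg$ is the density of a probability measure $\mu$, and $F_\mu=a_0+s\tilde f$. The claim follows from Lemma 1.

*Step 2: the bound $\lfloor j/2\rfloor+1$.* The polynomial $P_j$ has $j$ simple zeros in $(-1,1)$. So $\{t\in[0,\pi]:P_j(\cos t)>0\}$ consists of $\lfloor j/2\rfloor+1$ intervals. Their preimages under $d(\cdot,y)$ are disjoint valleys of $-P_j(\cos d(\cdot,y))\in E_j$.

By Step 1, $\nu(N,\Gamma)\ge\lfloor j/2\rfloor+1$ whenever $a_j\neq0$. Thus $\nu(N,\Gamma)=\infty$ unless $\Gamma$ is a polynomial in $\cos t$, and $\nu(N,\Gamma)\ge2$ unless its degree is one. From now on let $\Gamma$ be such a polynomial, of degree $p$.

*Step 3: the bound $cp^n$.* It suffices to treat large $p$, and we follow the barrier method of [13]. Let $\theta$ be the first positive zero of $P_p(\cos t)$. Then $\theta=O(1/p)$ by [21, Theorem 8.1.2].

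Let $f=m_p^{-1/2}\sum_i\xi_ie_{pi}$ with independent standard normal $\xi_i$. By (3), this Gaussian field has covariance $P_p(\cos d(x,y))$. Fix a ball $B=B(x,\theta)$. Then $f(x)$ is standard normal and independent of $f|_{\partial B}$.

The product of $\theta^2$ and the eigenvalue of $E_p$ is bounded. The interior estimate for elliptic equations at scale $\theta$ therefore gives
$$\max_{\overline B}f^2\le\frac{C_0}{\operatorname{vol}B(x,2\theta)}\int_{B(x,2\theta)}f^2,$$
with $C_0$ depending only on $N$. The right side has expectation $C_0$. So $\max_{\partial B}|f|\le\sqrt{2C_0}$ with probability at least $1/2$. By independence, $B$ is a valley of $f$ with probability at least
$$c_0=\tfrac12\,\mathbb P\big(\xi_1<-\sqrt{2C_0}\big)>0.$$
The manifold contains at least $c_1p^n$ disjoint balls of radius $\theta$. Hence some $f\in E_p$ has at least $c_0c_1p^n$ disjoint valleys, and Step 1 applies.

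*Step 4: the upper bound.* Put $\Phi=m_1^{-1/2}(e_{1i})_i:N\to\mathbb R^{m_1}$, so that
$$\langle\Phi(x),\Phi(y)\rangle=P_1(\cos d(x,y)).$$
The map $\Phi$ is injective, and it is equivariant for an orthogonal representation of the compact isometry group. It therefore identifies $N$ with an orbit of this representation, which is a smooth real algebraic set of dimension $n$.

Every objective $F$ is the restriction to this orbit of a polynomial $\tilde F$ of degree at most $p$. Let the matrices $L_i$ span the Lie algebra of the representation. The critical set of $F$ is
$$\Big\{z\in\Phi(N):\ \sum_i\langle\nabla\tilde F(z),L_iz\rangle^2=0\Big\}.$$
By [22], a fixed real algebraic set of dimension $n$ meets the zero set of a polynomial of degree at most $2p$ in $O(p^n)$ connected components. By Sard's theorem, $F$ is constant on each component of its critical set. Thus $\nu(F)\le Cp^n$, which completes (a) and (b).

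*Step 5: the chordal loss.* Let $p=1$, so that $F=\text{const}+\langle b,\Phi\rangle$ for a vector $b$. For a geodesic $\gamma$, the $k$-th Fourier coefficient of $\Phi\circ\gamma$ has squared norm
$$\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}P_1(\cos(s-t))\,e^{-ik(s-t)}\,ds\,dt,$$
which vanishes for $|k|\ge2$. Hence $F(\gamma(t))=A+B\cos(t-t_*)$, and every local minimum of this function is global. A local minimizer $q$ of $F$ lies on a common geodesic with any other point $q'$, so $F(q)\le F(q')$. Together with Step 2 this proves (c). $\square$
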